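# The Cost of Correlationally Evaluating Formal Language Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

To measure how much data a language model needs for a task, one can *intervene* on the task's count in the training corpus, or *condition* on the count that a random corpus happens to have. For probabilistic automata with a fixed topology and Dirichlet weights, the algorithm of Snæbjarnarson et al. (2026) samples the intervention in polynomial time. We show that it cannot be extended to conditioning. Unless NP ⊆ BPP, no polynomial-time algorithm samples the conditioned corpus within total variation 1/4, even for acyclic automata with two symbols, uniformly random weights and one target state. Under Gap-ETH, rejection sampling is worst-case optimal up to a polynomial.

We also locate the threshold for this hardness, for acyclic automata and counts of the strings that contain the task. Let $T$ be the maximum number of symbols in a corpus. Conditioning takes polynomial time once the Dirichlet parameter reaches $T$. It remains hard at $T^{1-\gamma}$ for every fixed $\gamma\in(0,1)$ and, under ETH, at $T/\mathrm{polylog}\,T$.

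Finally, we study the learning curves of a unigram model. The sign of the causal–correlational gap is NP-hard to determine. If cycles are allowed, the correlational curve can approximate any positive continuous function in mean while the causal curve stays nearly flat.

## 1 Introduction

A language model picks up many tasks from one corpus, and some of them appear far more often than others. Formal languages make the effect of frequency measurable, because a task can be identified with a state or a set of transitions of the automaton that generates the data.

Snæbjarnarson et al. (2026) distinguish two ways of making this measurement. Both begin by drawing random weights for an automaton. A *correlational* study then draws an ordinary corpus and files the trained model under the number $N$ of task occurrences it happened to see. A *causal* study forces the corpus to have $N$ occurrences under the weights already drawn. Their binning semiring makes the causal study efficient at every feasible $N$, and their experiments find gaps of about an order of magnitude between the two curves at low counts.

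The correlational curve, however, is still obtained by waiting for counts to occur. The gap can therefore be measured only where unconstrained sampling lands. We ask whether the speedup over rejection sampling can be extended to the correlational side, and how different the two curves can be.

A small example shows the obstacle. Take a chain of $L$ states, each of which either moves forward or falls into a target state, with a uniformly random weight. We call it a *gate*. If every weight were $1/2$, then $K$ strings would all pass the gate with probability $2^{-KL}$. Averaged over the weights, they pass with probability
$$\Big(\int_0^1 w^K\,dw\Big)^L=(K+1)^{-L}.$$
Sending half of them through each of two gates succeeds with probability only $(K/2+1)^{-2L}$. A gate thus has a nearly fixed price, however many strings use it. When we condition on a low target count, the strings cooperate to use few gates. Under an intervention they cannot, since the weights have already been drawn. We turn this cooperation into a search for a small vertex cover.

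That conditioning can be harder than forward sampling is known for general Bayesian networks (Dagum and Luby, 1993). The setting here leaves much less freedom. The evidence is a single count, every weight has the same distribution, and a reduction may choose nothing but the topology. Our main tool is a two-symbol topology whose output probabilities stay nearly fixed even under exponentially unlikely evidence (§4.1).

We obtain three groups of results.

(i) Sampling the conditioned corpus is NP-hard (Theorem 4.4). Under Gap-ETH, its worst-case cost is at least a fixed power of the cost of rejection sampling (Theorem 4.5).

(ii) For acyclic topologies and counts of strings containing the task, the hardness persists until the Dirichlet parameter nearly equals the size of the corpus. Once it reaches that size, repeated calls to the causal sampler suffice (Theorem 4.6).

(iii) For a unigram learner, it is NP-hard to tell which curve lies higher (Theorem 5.1). With cycles, the correlational curve can take any positive continuous shape, up to a small mean error, while the causal curve is nearly constant (Theorem 5.3).

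## 2 Preliminaries

**Topologies.** A **topology** $\mathcal A$ consists of a finite set of states, an alphabet, an initial state, deterministic transitions, and fixed rational final weights $\rho(q)\in[0,1]$. We require that $\rho(q)=1$ exactly when $q$ has no outgoing transition, and that every state can reach a state of positive final weight. The topology is **binary** if its alphabet is $\{\mathtt a,\mathtt b\}$. If it is acyclic, its **depth** $\ell$ is the length of its longest string.

**Dirichlet Weights.** Let $\alpha\ge1$ be an integer. Each state $q$ with $d_q\ge 1$ outgoing transitions independently draws $w_q\sim\mathrm{Dir}(\alpha,\dots,\alpha)$. The automaton $\mathcal A_w$ stops at $q$ with probability $\rho(q)$ and emits $\sigma$ with probability $(1-\rho(q))w_q(\sigma)$. For $\alpha=1$, the weights are uniformly distributed.

At a state with two transitions, each weight has the law of $B\sim\mathrm{Beta}(\alpha,\alpha)$, the median of $2\alpha-1$ independent uniform variables. For $0<x\le 1/2$,
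$$x^\alpha\le \mathbb P(B\le x)\le(4x)^\alpha,\qquad \mathbb P(x/2\le B\le x)\ge (x/2)^\alpha. \tag{1}$$
Indeed, $B\le x$ means that some $\alpha$ of the uniform variables are at most $x$. The last bound follows because the density of $B$ is nondecreasing on $[0,1/2]$.

**Gadgets.** A **gadget** is a piece of a topology with one entry, several exits, and zero final weights. Its **exit distribution** gives the probability of leaving by each exit. This is a random vector that depends only on the gadget's own weights.

**Complexity Assumptions.** We use the following hypotheses for randomized algorithms. **ETH** says that 3-SAT on $n$ variables cannot be solved in time $2^{cn}$, for some $c>0$ (Impagliazzo and Paturi, 2001). **Gap-ETH** says the same of distinguishing satisfiable formulas with $O(n)$ clauses from those in which every assignment violates some constant fraction of the clauses (Dinur, 2016; Manurangsi and Raghavendra, 2017).

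**Vertex Covers.** Write $\tau(G)$ for the size of a minimum vertex cover of $G$. We use the following consequence of the PCP theorem (Arora and Safra, 1998; Arora et al., 1998) and the linear-size reductions of Papadimitriou and Yannakakis (1991). For some constant $\delta>0$, given a graph of bounded degree with $m$ edges and an integer $k$, it is NP-hard to distinguish $\tau(G)\le k$ from $\tau(G)\ge k+3\delta m$. Under Gap-ETH, the constants can be chosen so that this cannot be done in time $2^{cm}$, for some $c>0$.

We may assume $\delta m\ge1$ and $k+3\delta m\le m$. Comparing $G$ with a disjoint union of $k+\lceil\delta m\rceil$ nearly equal stars that have $m$ edges in total transfers both statements to the following problem.

> **Cover Comparison.** Two graphs $G_{\mathtt a},G_{\mathtt b}$ each have $m$ edges, no isolated vertices, and degrees bounded by a constant $\Delta$. Given that $|\tau(G_{\mathtt a})-\tau(G_{\mathtt b})|\ge\delta m$, decide which has the smaller cover.

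## 3 Two Ways of Fixing a Count

A **task** $\mathcal T$ is a set of transitions. A corpus $\mathcal D$ consists of $K$ strings, drawn independently from $\mathcal A_w$. We write $\mathbb P_w$ for its law and $S$ for the number of its strings that use a transition in $\mathcal T$. Fixing $S$ is the *at-least-once* constraint of Snæbjarnarson et al. (2026).

In all our constructions, $\mathcal T$ consists of the transitions leaving one **target state** $t$, which no string visits twice. Then $S$ is also the total number of occurrences, so the constructions apply equally to their *exact-count* constraint.

**Conditioning and Intervening.** Let $P_N=\mathbb E_w[\mathbb P_w(S=N)]$, and assume $P_N>0$. The two corpus distributions are
$$\mathbb P_{\rm obs}(\mathcal D)=\frac{\mathbb E_w[\mathbb P_w(\mathcal D,\,S=N)]}{P_N},\qquad 
\mathbb P_{\rm int}(\mathcal D)=\mathbb E_w\left[\frac{\mathbb P_w(\mathcal D,\,S=N)}{\mathbb P_w(S=N)}\right].$$
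To sample $\mathbb P_{\rm int}$, one draws $w$ and runs the binning-semiring algorithm. To sample $\mathbb P_{\rm obs}$ by rejection, one draws pairs $(w,\mathcal D)$ until $S=N$, which takes $1/P_N$ trials on average.

An **instance** is a tuple $(\mathcal A,\mathcal T,\alpha,K,N)$, and its size is $|\mathcal A|+K+\alpha$. A **conditioning sampler** is an algorithm whose output is within total variation $1/4$ of $\mathbb P_{\rm obs}$. For an acyclic topology, we write $T=K\ell$ for the maximum number of symbols in a corpus.

**Learning Curves.** Let $M$ be the error of a model trained on $\mathcal D$. The causal and correlational curves, $\mu_{\rm int}(N)$ and $\mu_{\rm obs}(N)$, are the expectations of $M$ under intervening and conditioning. The results of §4 do not involve a learner. We specify one in §5.

## 4 Sampling Under Conditioning

### 4.1 Splitters

A reduction from vertex cover must send strings to every edge of the graph. A binary tree will not do this, because conditioning can cheaply bend its few top weights and steer all strings to one leaf. We need a gadget that is expensive to steer.

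**Lemma 4.1 (Splitter).** *Let $y$ be a rational probability vector with $m$ entries, and let $s\ge 1$ be an integer. There is an acyclic binary gadget with $m$ exits whose exit distribution $\phi$ satisfies, for every $\alpha\ge1$,*
$$\mathbb P\big(\|\phi-y\|_\infty>1/s\big)\le e^{-\alpha s}.$$
*The gadget does not depend on $\alpha$, has size polynomial in $m$ and $s$, and can be built in polynomial time.*

*Proof.* See Appendix C.1. ∎

The gadget is a layered network with two transitions into and out of every interior state. Such a network preserves a sharply concentrated Dirichlet distribution on its layers, and a sufficiently deep one forgets where it was entered.

### 4.2 The Cover Automaton

Fix the constant $L=\lceil 9/\delta\rceil$. Then fix a multiple $R$ of $200$ large enough that
$$R\ge 5\,(1600L\lambda)^L,\qquad\text{where }\lambda=\log R. \tag{2}$$

**Definition 4.2 (Cover Automaton).** The **branch** of a graph $G$ with $m$ edges has three stages.

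1. A splitter, with uniform $y$ and $s=Rm$, has one exit for each edge of $G$.
2. The exit for an edge $\{u,v\}$ leads to an **edge state**. Its two transitions enter the gates of $u$ and $v$.
3. The **gate** of a vertex is a chain of $L$ states, shared by all edges at that vertex. At each of these states, $\mathtt a$ moves forward and $\mathtt b$ leads to the target state $t$.

The **cover automaton** of $(G_{\mathtt a},G_{\mathtt b})$ has an initial state at which $\sigma\in\{\mathtt a,\mathtt b\}$ enters the branch of $G_\sigma$. A string that passes a gate emits a fixed **tail**, which is $(\mathtt{aaab})^H$ in the first branch and $(\mathtt{abbb})^H$ in the second. It then enters the unique final state. The target state emits $\mathtt a$ and enters the final state. We take $H=1000\ell_0$, where $\ell_0$ is the maximum number of symbols of a string outside its tail, counting the end-of-string symbol.

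The cover automaton is binary and acyclic. It has size polynomial in $m$ and does not depend on $\alpha$. The tails are needed only in §5.

**Theorem 4.3 (Conditioning Selects the Smaller Cover).** *Take the cover automaton of an instance of Cover Comparison, any $\alpha\ge1$, $K=R\alpha m$, and any $0\le N\le K/R$. Then*
$$P_N\ge R^{-(L+5)\alpha m}.$$
*With probability at least $1-e^{-m}$ under $\mathbb P_{\rm obs}$, more than $99\%$ of the strings begin with the symbol that names the graph with the smaller cover.*

*Proof.* See Appendix C.2. ∎

### 4.3 Lower Bounds

Fix any rational $x\in[0,1/R]$. Call an instance **simple** if its topology is binary and acyclic, its task is a single target state, and $N=\lfloor xK\rfloor$.

**Theorem 4.4 (Hardness of Conditioning).** *There is no polynomial-time conditioning sampler for the simple instances with*

1. *$\alpha=1$, unless NP ⊆ BPP;*
2. *$\alpha\ge T^{1-\gamma}$, for any fixed $\gamma\in(0,1)$, unless NP ⊆ BPP;*
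3. *$\alpha\ge T/(\log_2 T)^C$, for a suitable constant $C$, unless ETH fails.*

*Proof.* See Appendix C.3. ∎

Parts 2 and 3 concern priors under which each random weight is typically within $O(\alpha^{-1/2})$ of $1/2$. Very little variation in the weights is therefore enough for hardness.

**Theorem 4.5 (Optimality of Rejection Sampling).** *Under Gap-ETH, there is $c>0$ such that no conditioning sampler for the simple instances with $\alpha=1$ has expected running time $P_N^{-c}$ times a polynomial in the instance size.*

*Proof.* See Appendix C.3. ∎

For interventions, the binning semiring removes the dependence on the rarity of the count altogether. For conditioning, a general algorithm can at best lower its exponent by a constant factor.

### 4.4 A Sampler for Concentrated Weights

We now show that Theorem 4.4 cannot be pushed to $\alpha\ge T$. The following algorithm resamples one string at a time.

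**Algorithm 1** (`SampleConditioned`, with accuracy $\varepsilon$).

1. Choose arbitrary strings $x_1,\dots,x_K$ of $\mathcal A$ such that exactly the first $N$ use $\mathcal T$.
2. Repeat $\lceil 2K\log(K/\varepsilon)\rceil$ times:
   - Pick $k\in\{1,\dots,K\}$ uniformly.
   - Let $n(q,\sigma)$ count the uses of transition $(q,\sigma)$ by the other $K-1$ strings, let $n(q)=\sum_\sigma n(q,\sigma)$, and set $\bar w_q(\sigma)=\dfrac{\alpha+n(q,\sigma)}{d_q\alpha+n(q)}$.
   - Redraw $x_k$ from $\mathcal A_{\bar w}$, conditioned on using $\mathcal T$ if $k\le N$ and on avoiding it otherwise.
3. Return the strings in uniformly random order.

Each redraw has fixed weights. It is one call to the polynomial-time path sampler of Snæbjarnarson et al. (2026), with a binning semiring of order one.

**Theorem 4.6 (Conditioning by Repeated Intervention).** *For every acyclic topology, every task $\mathcal T$, every feasible $N$ and every $\varepsilon\in(0,1)$, if $\alpha\ge T$, then the output of Algorithm 1 is within total variation $\varepsilon$ of $\mathbb P_{\rm obs}$.*

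*Proof.* See Appendix C.4. ∎

Under ETH, the threshold for acyclic topologies is thus $\alpha=T$, up to a polylogarithmic factor.

## 5 Two Case Studies of the Gap

We now turn from corpora to learning curves. The **unigram learner** predicts every symbol, including the end-of-string symbol, with its relative frequency $\hat p$ in the corpus. Following Snæbjarnarson et al. (2026), we take $M$ to be the per-state Kullback–Leibler divergence at the target. Our target states emit $\mathtt a$ with probability one, so
$$M=-\log\hat p(\mathtt a).$$

**The Sign of the Gap.** One might hope to estimate the correlational curve without sampling conditioned corpora. This is also hard.

**Theorem 5.1 (Hardness of the Sign).** *In the setting of Theorem 4.3, for all sufficiently large $m$, the unigram learner has $0.68\le\mu_{\rm int}(N)\le0.85$. It has $\mu_{\rm obs}(N)\le0.30$ if $G_{\mathtt a}$ has the smaller cover, and $\mu_{\rm obs}(N)\ge1.36$ otherwise. Hence the sign of $\mu_{\rm int}(N)-\mu_{\rm obs}(N)$ is NP-hard to determine, even when $\alpha=1$ and the absolute value is promised to exceed $1/3$.*

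*Proof.* See Appendix C.5. ∎

**The Shape of the Gap.** So far the counts have been rare. Our last construction concerns counts that an ordinary correlational study would see. It uses the opposite of a splitter: a gadget that flips one fair coin for the entire corpus.

**Lemma 5.2 (Switch).** *Let $\alpha=1$ and $\zeta>0$. There is a binary gadget with cycles and two exits such that, with probability at least $1-\zeta$, one exit has probability at least $1-\zeta$. Each exit is the likelier one with probability $1/2$.*

*Proof.* See Appendix C.6. ∎

**Theorem 5.3 (Any Correlational Curve).** *Let $g:[0,1]\to(0,\infty)$ be continuous, and let $\varepsilon>0$. There is a binary topology with cycles and a target state such that, for $\alpha=1$, the unigram learner, and all sufficiently large $K$:*

1. *the unconstrained frequency $S/K$ is within Kolmogorov distance $\varepsilon$ of uniform on $[0,1]$;*
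2. *$\sum_{N=0}^K P_N\,|\mu_{\rm obs}(N)-g(N/K)|\le\varepsilon$;*
3. *$\big|\mu_{\rm int}(N)-\int_0^1g\big|\le\varepsilon$ for every $0\le N\le K$.*

*Proof.* See Appendix C.6. ∎

A correlational study can therefore cover the whole range of frequencies and find any prescribed pattern of peaks and reversals, although changing the count has almost no effect.

## 6 Conclusion

With resampled weights, conditioning on a count couples all the strings in a corpus, and this coupling can encode an NP-hard problem. Under the stated complexity assumptions, the efficiency of the binning semiring therefore cannot be carried over to the correlational estimand in general. On acyclic topologies, it does carry over to counts of strings once the prior outweighs the corpus. These results give a computational reason to prefer causal evaluation, in addition to the statistical one. Appendix A discusses their scope.

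## Impact Statement

This work is theoretical. It may help researchers decide which baselines are feasible in studies of learnability, and how much to read into a correlational curve.

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *JACM* 45(3).
- S. Arora and S. Safra. 1998. Probabilistic checking of proofs: A new characterization of NP. *JACM* 45(1).
- R. Arratia and S. DeSalvo. 2016. Probabilistic divide-and-conquer: A new exact simulation method, with integer partitions as an example. *Combin. Probab. Comput.* 25(3).
- O. Bodini and F. Durand. 2026. First-order entropic sampling of words with prescribed letter counts in linear time. arXiv:2611.30332.
- R. Bubley and M. Dyer. 1997. Path coupling: A technique for proving rapid mixing in Markov chains. *FOCS*.
- P. Dagum and M. Luby. 1993. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence* 60(1).
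- I. Dinur. 2016. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.
- P. Erdős and M. Kac. 1946. On certain limit theorems of the theory of probability. *Bull. AMS* 52.
- G. Guisewite and P. Pardalos. 1990. Minimum concave-cost network flow problems: Applications, complexity, and algorithms. *Ann. Oper. Res.* 25.
- R. Impagliazzo and R. Paturi. 2001. On the complexity of k-SAT. *JCSS* 62(2).
- M. Johnson, T. Griffiths, and S. Goldwater. 2007. Bayesian inference for PCFGs via Markov chain Monte Carlo. *NAACL*.
- C. Kipnis, C. Marchioro, and E. Presutti. 1982. Heat flow in an exactly solvable model. *J. Stat. Phys.* 27.
- P. Manurangsi and P. Raghavendra. 2017. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.
- C. Papadimitriou and M. Yannakakis. 1991. Optimization, approximation, and complexity classes. *JCSS* 43(3).
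- C. Sabot and L. Tournier. 2017. Random walks in Dirichlet environment: An overview. *Ann. Fac. Sci. Toulouse Math.* 26(2).
- Ya. G. Sinai. 1982. The limiting behavior of a one-dimensional random walk in a random medium. *Theory Probab. Appl.* 27(2).
- V. Snæbjarnarson, A. Svete, J. Valvoda, R. Boumasmoud, B. DuSell, and R. Cotterell. 2026. Causally evaluating the learnability of formal language tasks. arXiv:2606.09822.
- D. Sontag and D. Roy. 2011. Complexity of inference in latent Dirichlet allocation. *NeurIPS*.
- J. Sun and K. Meel. 2026. Provably tractable NFA-constrained language generation via HMMs. arXiv:2609.40185.

## A Limitations

The lower bounds are conditional and worst-case. They use very large, though polynomial-size, topologies, and they say nothing about the small random topologies in existing experiments. The hard counts are exponentially rare. Some rarity is unavoidable, since rejection sampling is efficient whenever $P_N$ is at least inverse polynomial. We do not determine the best exponent $c$ in Theorem 4.5.

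Theorem 4.6 requires an acyclic topology. It covers the exact-count constraint only when a string can use the task at most once, as happens for a single state or transition.

The results of §5 concern a unigram learner and are not claims about neural architectures. We give no size bound for the topology in Theorem 5.3.

## B Related Work

The two estimands, the use of Dirichlet weights on a fixed topology, and the per-state error are taken from Snæbjarnarson et al. (2026). They do not claim an efficient conditioning sampler, and our results are consistent with their theorems. Other constrained samplers also treat the underlying distribution as given (Arratia and DeSalvo, 2016; Bodini and Durand, 2026; Sun and Meel, 2026).

Dagum and Luby (1993) prove that approximate conditioning in Bayesian networks is NP-hard, using conditional probability tables chosen by the reduction. Closest to our lower bound is the work of Sontag and Roy (2011) on latent Dirichlet allocation. Their hardness result for posterior sampling uses very small Dirichlet parameters, which favor sparse solutions. Ours holds for uniform and sharply concentrated priors, with one count as the only evidence. We know of no earlier lower bound for this problem. The use of shared fixed costs to encode a covering problem is familiar from concave-cost network flows (Guisewite and Pardalos, 1990).

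Our strings are random walks in a Dirichlet environment, a subject surveyed by Sabot and Tournier (2017). The beta–gamma invariance behind the splitter is standard there, and appears in the heat-flow model of Kipnis et al. (1982). The switch is the walk of Sinai (1982), and Lemma 5.2 is a standard consequence of its potential representation. Algorithm 1 is a collapsed, string-by-string sampler of the kind that Johnson et al. (2007) use for grammars. We analyze it by path coupling (Bubley and Dyer, 1997).

## C Proofs

### C.1 Proof of Lemma 4.1

Let $W=2^d$ be the smallest power of two with $W\ge16ms^3$, and let $J=6sW^8$. The gadget has layers $0,\dots,dJ$, each a copy of $\mathbb Z_W$. From node $z$, the symbol $\mathtt a$ leads to $2z$ in the next layer and $\mathtt b$ leads to $2z+1$. Every node after layer $0$ has exactly two incoming transitions. The entry is node $0$ of layer $0$.

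Partition the last layer into groups of sizes $W_e$ with $|W_e/W-y_e|\le1/W$, and identify group $e$ with exit $e$. Let $\Pi$ be the random stochastic matrix from the first layer to the last. We first show that a suitable random starting distribution gives concentrated exit probabilities. We then show that the starting distribution hardly matters.

**A stationary starting distribution.** Put independent $\mathrm{Gamma}(2\alpha)$ masses on the nodes of layer $0$, independently of the weights. Splitting such a mass in an independent $\mathrm{Beta}(\alpha,\alpha)$ proportion produces two independent $\mathrm{Gamma}(\alpha)$ masses. Each node of the next layer collects two of these, so that layer again carries independent $\mathrm{Gamma}(2\alpha)$ masses.

Let $\xi$ be the initial mass vector, normalized to sum to one. By induction, $\xi\Pi\sim\mathrm{Dir}(2\alpha,\dots,2\alpha)$. Its mass $Y_e$ on group $e$ equals $W_e/W$ if $W_e\in\{0,W\}$. Otherwise, $Y_e$ has the law of the $(2\alpha W_e)$-th smallest of $2\alpha W-1\ge\alpha W$ independent uniform variables. Hoeffding's inequality, applied to the number of these below $W_e/W\pm u$, gives
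$$\mathbb P\big(|Y_e-W_e/W|>u\big)\le2e^{-2\alpha Wu^2}.$$
Take $u=1/(3s)$. The probability that some exit deviates by more than $u$ is at most $2me^{-3\alpha ms}\le e^{-\alpha s}/2$.

**Forgetting the start.** Divide the network into $J$ blocks of $d$ steps. Within a block, the word $\mathtt a^d$ leads from every node to node $0$. Call the block *good* if all $W$ of these paths have probability at least $W^{-8}$. The matrix of a good block has a column bounded below by $W^{-8}$, so it contracts total variation distance by the factor $1-W^{-8}$.

By (1), $\mathbb P(B^{-\alpha/2}\ge v)\le\min(1,4^\alpha v^{-2})$ for $v>0$. Integrating gives $\mathbb E[B^{-\alpha/2}]\le2\cdot2^\alpha\le4^\alpha$. Each path probability is a product of $d$ independent copies of $B$. Markov's inequality and a union bound therefore give
$$\mathbb P(\text{a block is not good})\le W\cdot W^{-4\alpha}\cdot4^{\alpha d}=W^{1-2\alpha}\le16^{-\alpha}.$$
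Blocks are independent. The probability that at least half of them are not good is at most
$$2^J16^{-\alpha J/2}\le2^{-\alpha J}\le e^{-\alpha s}/2.$$
Outside this event, row $0$ of $\Pi$ is within total variation $(1-W^{-8})^{J/2}\le e^{-3s}\le1/(3s)$ of $\xi\Pi$.

Adding the three errors gives $|\phi_e-y_e|\le 2/(3s)+1/W\le1/s$ for all $e$, except with probability at most $e^{-\alpha s}$. ∎

### C.2 Proof of Theorem 4.3

Condition (2) and $L\ge9$ imply $R\ge1600L\lambda$ and $\lambda\ge 2(L+2)+\log 8$. Let $h_G$ be the probability, given the weights, that a string entering the branch of $G$ avoids $t$. The next lemma says that bringing $h_G$ close to one costs about $\alpha\lambda L\tau(G)$ in log-probability.

**Lemma C.1 (Price of a Branch).** *Let $G$ have $m$ edges and no isolated vertices. Write $\tau=\tau(G)$ and $K=R\alpha m$. Then*
$$\mathbb P\Big(\frac1{4R}\le1-h_G\le\frac{L+1}R\Big)\ge e^{-\alpha\lambda(L\tau+2m)}, \tag{3}$$
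$$\mathbb E\big[h_G^{K/200}\big]\le e^{-\alpha\lambda(L\tau-m)}. \tag{4}$$

*Proof.* For (3), fix a minimum cover and assign to each edge one endpoint in it. Require the following weights to lie in $[1/(2R),1/R]$:

- at each edge state, the weight leading away from the assigned endpoint;
- at each state in the gate of a cover vertex, the weight leading to $t$.

These are $m+L\tau$ independent requirements. By (1), they all hold with probability at least $(2R)^{-\alpha(m+L\tau)}$. This is at least the right side of (3), because $(m+L\tau)\log2\le(L+1)m\le\lambda m$.

When the requirements hold, a string at any edge state reaches $t$ with probability at least $(1-1/R)/(2R)\ge 1/(4R)$ and at most $(L+1)/R$. The same bounds hold for $1-h_G$, whatever the splitter does.

For (4), put $\eta=400L\lambda/R\le1/4$. Call a vertex *open* if its gate sends a string to $t$ with probability less than $\eta$. All $L$ weights leading from an open gate to $t$ are below $\eta$. Vertices are therefore open independently, each with probability at most
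$$(4\eta)^{\alpha L}=e^{-\alpha L\lambda'},\qquad \lambda'=\lambda-\log(1600L\lambda)\in[0,\lambda].$$

Let $O$ be the set of open vertices, and let $u(O)$ be the number of edges with no endpoint in $O$. Adding one endpoint of each such edge to $O$ gives a cover, so $|O|+u(O)\ge\tau$.

Except with probability $e^{-\alpha Rm}$, the splitter gives every edge probability at least $1/(2m)$. In that case $1-h_G\ge\eta\,u(O)/(2m)$, and so
$$h_G^{K/200}\le\exp\Big(-\frac{K\eta\,u(O)}{400m}\Big)=e^{-\alpha L\lambda u(O)}.$$
The graph has at most $2m$ vertices, so there are at most $4^m$ choices of $O$. Using $\tau\le m$ and $R\ge L\lambda$, we obtain
$$\begin{aligned}
\mathbb E\big[h_G^{K/200}\big]
&\le e^{-\alpha Rm}+\sum_O e^{-\alpha L\lambda'|O|}\,e^{-\alpha L\lambda u(O)}\\
&\le(1+4^m)\,e^{-\alpha L\lambda'\tau}\\
&\le\big(5(1600L\lambda)^L\big)^{\alpha m}e^{-\alpha L\lambda\tau}.
\end{aligned}$$
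By (2), the first factor is at most $e^{\alpha\lambda m}$. ∎

We now prove the theorem. Let $G$ be the graph with the smaller cover and $G'$ the other. Note that $N\le\alpha m\le K/200$.

**The probability of the count.** By (1), the initial state gives the branch of $G'$ weight at most $1/R$ with probability at least $e^{-\alpha\lambda}$. This event is independent of the event in (3). When both hold, the probability $r$ that a string visits $t$ satisfies
$$\frac1{8R}\le r\le\frac{L+2}R\le\frac12.$$
For such weights,
$$\mathbb P_w(S=N)\ge r^N(1-r)^K\ge(8R)^{-\alpha m}e^{-2(L+2)\alpha m}\ge e^{-2\alpha\lambda m}.$$
Multiplying the three bounds gives
$$P_N\ge e^{-\alpha\lambda(L\tau(G)+5m)}. \tag{5}$$
Since $\tau(G)\le m$, this proves the first claim.

**The probability of the wrong branch.** Let $F$ be the event that at least $K/100$ strings enter the branch of $G'$. In the unconstrained process, the first symbols of the strings are independent of the weights inside that branch. Condition on first symbols for which $F$ holds, and consider the first $K/100$ strings that enter the branch.

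If $S=N$, then deleting some $N$ of these strings leaves only strings that avoid $t$, and at least $K/200$ remain. A union bound over the deleted set, together with (4), gives
$$\begin{aligned}
\mathbb P(F,\,S=N)&\le\binom KN\,\mathbb E\big[h_{G'}^{K/200}\big]\\
&\le(eR)^{\alpha m}e^{-\alpha\lambda(L\tau(G')-m)}\\
&\le e^{-\alpha\lambda(L\tau(G')-3m)}.
\end{aligned}$$
Dividing by (5) and using $L\delta\ge9$ yields
$$\mathbb P_{\rm obs}(F)\le e^{-\alpha\lambda(L\delta-8)m}\le e^{-m}.\qquad∎$$

### C.3 Proofs of Theorems 4.4 and 4.5

Given an instance of Cover Comparison, build its cover automaton and run the supposed sampler with $K=R\alpha m$ and $N=\lfloor xK\rfloor$. Report the most common first symbol. By Theorem 4.3, this is correct with probability at least $3/4-e^{-m}$. For a constant integer $C_0$ and all large $m$, both $|\mathcal A|$ and $T/\alpha=Rm\ell$ are at most $m^{C_0}$. It remains to choose $\alpha$.

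**Theorem 4.4(1).** Take $\alpha=1$. The reduction runs in polynomial time, so NP ⊆ BPP.

**Theorem 4.4(2).** Take $\alpha=m^{\lceil C_0/\gamma\rceil}$. Then $T/\alpha\le\alpha^\gamma\le T^\gamma$, and the instance still has polynomial size. Again NP ⊆ BPP.

**Theorem 4.4(3).** Reduce a 3-SAT formula on $n$ variables to Cover Comparison with $m\le n^{C_1}$, and take $\alpha=2^{\lceil\sqrt n\rceil}$. Then
$$T/\alpha\le n^{C_0C_1}\le(\log_2T)^{2C_0C_1}.$$
The instance has size $2^{O(\sqrt n)}$. With $C=2C_0C_1$, a polynomial-time sampler would decide 3-SAT in time $2^{O(\sqrt n)}$, contradicting ETH.

**Theorem 4.5.** With $\alpha=1$, Theorem 4.3 gives $P_N^{-c}\le R^{c(L+5)m}$. Stop the sampler after twenty times the resulting bound on its expected time. By Markov's inequality, this adds at most $1/20$ to the error. We have solved Cover Comparison with bounded error in time $R^{c(L+5)m}\,\mathrm{poly}(m)$. Since $R$ and $L$ are constants, this contradicts Gap-ETH when $c$ is small enough. ∎

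### C.4 Proof of Theorem 4.6

The strings are exchangeable. It therefore suffices to sample the corpus conditioned on exactly the first $N$ strings using $\mathcal T$, and then shuffle it. This law $\nu$ is positive on a finite product space.

**Stationarity.** Before the constraint on $x_k$ is imposed, the weight vectors $w_q$ given the other strings are independent and Dirichlet, with means $\bar w_q$. A string visits each state at most once, so its expected probability under this posterior is its probability in $\mathcal A_{\bar w}$. Imposing the constraint shows that each update draws $x_k$ from its conditional law under $\nu$. Hence $\nu$ is stationary.

**The influence of one string.** Replace one of the other strings. The counts $n(q,\sigma)$ and $n(q)$ each change by at most one. They never change in opposite directions, since the old and new strings each visit $q$ at most once. Thus $\log\bar w_q(\sigma)$ changes by at most $1/\alpha$.

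The new conditional law of $x_k$ is therefore proportional to the old one times $e^f$, where $|f|\le\ell/\alpha$. For $\theta\in[0,1]$, let $\nu_\theta$ be proportional to the old law times $e^{\theta f}$. For any event $E$, the Cauchy–Schwarz inequality gives
$$\Big|\frac d{d\theta}\nu_\theta(E)\Big|=\big|\mathrm{Cov}_{\nu_\theta}(\mathbf 1_E,f)\big|\le\frac{\ell}{2\alpha}\le\frac1{2K}.$$
So the two conditional laws are within total variation $1/(2K)$.

**Mixing.** Take two corpora that differ in one position. Update the same position in both, using an optimal coupling. The existing disagreement disappears if its position is chosen. Otherwise, a new one appears with probability at most $1/(2K)$. The expected Hamming distance after the update is at most
$$1-\frac1K+\frac1{2K}=1-\frac1{2K}.$$
By path coupling, this contraction extends to all pairs of corpora. Since the Hamming diameter is at most $K$, the total variation distance to $\nu$ after $j$ updates is at most $Ke^{-j/(2K)}$. For the number of updates in Algorithm 1, this is at most $\varepsilon$. ∎

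### C.5 Proof of Theorem 5.1

Consider any corpus with $S=N$. Let $f$ be the fraction of its $K-N$ target-free strings that begin with $\mathtt a$. The frequency of $\mathtt a$ within the tails is $1/4+f/2$. All other symbols make up at most a fraction $K\ell_0/(4H(K-N))\le1/2000$ of the corpus. Consequently,
$$|M-\psi(f)|\le0.003,\qquad\psi(f)=-\log(1/4+f/2). \tag{6}$$
In particular, $0\le M\le1.39$.

**Conditioning.** By Theorem 4.3, except with probability $e^{-m}$, the wrong branch accounts for at most a fraction $0.01/0.995$ of the target-free strings. On this event, $\psi(f)\le0.295$ if $G_{\mathtt a}$ has the smaller cover, and $\psi(f)\ge1.366$ otherwise. Together with (6), this gives the bounds on $\mu_{\rm obs}$ for large $m$.

**Intervening.** Here the weights have their prior law. For either graph, write $h_G=\sum_e\phi_eX_e$, where $\phi$ is the splitter's exit distribution and $X_e\in[0,1]$ is the probability of avoiding $t$ from the edge state of $e$. The variables $X_e$ are independent of $\phi$ and have mean $2^{-L}$. Two of them are independent unless their edges share a vertex.

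Except with probability $e^{-Rm}$, all $\phi_e$ are at most $2/m$, and then $\mathrm{Var}(h_G\mid\phi)\le4\Delta/m$. Hence $h_{G_{\mathtt a}}$ and $h_{G_{\mathtt b}}$ both tend to $2^{-L}$ in probability as $m\to\infty$, uniformly over the graphs and $\alpha$.

Let $B$ be the weight of $\mathtt a$ at the initial state. Under the intervention,
$$\mathbb E[f\mid w]=\frac{Bh_{G_{\mathtt a}}}{Bh_{G_{\mathtt a}}+(1-B)h_{G_{\mathtt b}}}.$$
This lies in $[0,1]$ and differs from $B$ by at most $\frac14|\log(h_{G_{\mathtt a}}/h_{G_{\mathtt b}})|$. Thus $\mathbb Ef=1/2+o(1)$. Convexity of $\psi$ gives
$$\log2-o(1)\le\mathbb E\psi(f)\le\tfrac12\big(\log4+\log\tfrac43\big)+o(1).$$
The two constants are $0.693\ldots$ and $0.836\ldots$, so (6) gives the bounds on $\mu_{\rm int}$. The sign of the gap therefore decides Cover Comparison. ∎

### C.6 Proofs of Lemma 5.2 and Theorem 5.3

*Proof of Lemma 5.2.* Take states $-n<i<n$, with entry $0$ and exits $\pm n$. At state $i$, the symbol $\mathtt a$ has weight $B_i$ and leads to $i+1$, while $\mathtt b$ leads to $i-1$. The gambler's-ruin formula gives the odds of leaving at $n$ rather than $-n$ as
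$$\frac{B_0}{1-B_0}\cdot\frac{Z_-}{Z_+},\qquad Z_+=\sum_{j=0}^{n-1}\prod_{i=1}^{j}\frac{1-B_i}{B_i},\qquad Z_-=\sum_{j=0}^{n-1}\prod_{i=1}^{j}\frac{B_{-i}}{1-B_{-i}}.$$
The variables $Z_+$ and $Z_-$ are independent and identically distributed. Each $\log Z_\pm$ is within $\log n$ of the maximum of a centered random walk whose steps have finite, positive variance.

After division by $\sqrt n$, such a maximum converges in law to the absolute value of a nondegenerate Gaussian (Erdős and Kac, 1946). The difference of two independent copies of this limit has no atom at zero. So the absolute log-odds tend to infinity in probability, and a large enough $n$ proves the first claim. The log-odds have a symmetric, continuous law, which proves the second. ∎

*Proof of Theorem 5.3.* Choose a power of two $I\ge4/\varepsilon$ such that $g$ varies by at most $\varepsilon/4$ on intervals of length $1/I$. Put $x_j=(j-\frac12)/I$ for $1\le j\le I$, and let $c=\min(1/2,\min_xe^{-g(x)})$. Let $\zeta\le1/(8I)$ be small. The constants in $O(\cdot)$ below depend only on $I$ and $g$.

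**The topology.** A complete binary tree of switches leads to $I$ leaves. At leaf $j$, the automaton emits a fixed tail of length $H$ containing exactly $\lceil He^{-g(x_j)}\rceil$ copies of $\mathtt a$. A splitter with $y=(x_j,1-x_j)$ then leads either to $t$ or to the final state. The state $t$ emits $\mathtt a$ and enters the final state.

Let $j(w)$ be the leaf reached by following the likelier exit of each switch. By Lemma 5.2 and independence, it is exactly uniform. Choose the switches and splitters accurately enough that, with probability at least $1-\zeta$ over $w$:

(a) a string reaches leaf $j(w)$ with probability at least $1-\zeta$, and visits $t$ with probability within $2\zeta$ of $x_{j(w)}$.

For almost every $w$, the expected number of symbols outside the tail is finite, both conditional on visiting $t$ and conditional on avoiding it. These expectations do not depend on $H$. Choose $\Lambda$ such that, with probability at least $1-\zeta$:

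(b) both expectations are at most $\Lambda$.

Call $w$ *typical* if (a) and (b) hold.

**A uniform bound on the error.** In a passage through a switch, the numbers of $\mathtt a$'s and $\mathtt b$'s differ by exactly $n$. Hence a string with $z$ symbols outside its tail has at least $\max(0,z-C')/2$ copies of $\mathtt a$ among them, for some $C'$ independent of $H$. Take $H\ge\max(C',(\Lambda+1)/\zeta)$. Every string then has $\mathtt a$-frequency at least $c/2$. Thus $M$, like $g$, always lies in $[0,\log(2/c)]$.

**The error at a fixed count.** Fix a typical $w$ and any $K$ and $N$. By (a), visiting $t$ and avoiding $t$ each have probability at least $1/(4I)$. Conditional on either event, a string reaches a leaf other than $j(w)$ with probability at most $4I\zeta$. Accounting for these strings, for rounding in the tails, and for the symbols outside the tails gives
$$\mathbb E\Big[\big|\hat p(\mathtt a)-e^{-g(x_{j(w)})}\big|\ \Big|\ w,\,S=N\Big]\le4I\zeta+\frac{1+\Lambda}H=O(\zeta).$$
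The logarithm is Lipschitz on $[c/2,1]$, so
$$\mathbb E\big[\,|M-g(x_{j(w)})|\ \big|\ w,\,S=N\big]=O(\zeta). \tag{7}$$
Atypical weights have probability at most $2\zeta$, so they contribute $O(\zeta)$ to the averages below.

**The two curves.** Average (7) over the prior on $w$, keeping $N$ fixed. This gives
$$\mu_{\rm int}(N)=\frac1I\sum_{j=1}^Ig(x_j)+O(\zeta).$$
The first term is within $\varepsilon/4$ of $\int_0^1g$, which proves claim 3 for small enough $\zeta$.

In the unconstrained process, (a) and Chebyshev's inequality show that, for all large $K$, we have $|S/K-x_{j(w)}|\le3\zeta$ except with probability $3\zeta$. The Kolmogorov distance from $S/K$ to uniform is then at most $1/(2I)+6\zeta\le\varepsilon$, which proves claim 1. It also follows that
$$\mathbb E\,|g(S/K)-g(x_{j(w)})|\le\varepsilon/4+O(\zeta).$$
Averaging (7) over the unconstrained joint law of $(w,S)$ gives $\mathbb E|M-g(x_{j(w)})|=O(\zeta)$. By Jensen's inequality,
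$$\sum_NP_N\,|\mu_{\rm obs}(N)-g(N/K)|\le\mathbb E\,|M-g(S/K)|\le\varepsilon/4+O(\zeta).$$
This proves claim 2 for small enough $\zeta$. ∎
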